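\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{An Optimal Guarantee for Balancing Submodularity and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the selection problem with costs, one picks at most $k$ of $n$ elements to maximize a monotone submodular function $f$ minus a linear cost $c$. Nikolakaki, Ene and Terzi proved that greedy applied to $f-2c$ earns $\frac12 f(\opt)-c(\opt)$. The best known general guarantees have the form $(1-e^{-\beta})f(T)-\beta c(T)$, for one feasible set $T$ and $\beta\le1$.

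This paper determines the best guarantee that can be derived from the values, costs and sizes of any number of comparison sets. Draw sets at arbitrary Poisson rates, with expected total size at most $k$, receive the value of the best set drawn, and pay for all of them. We give a deterministic polynomial-time algorithm whose solution is at least as profitable as every such lottery. This bound implies the earlier ones and can exceed them by a factor $\Omega(k)$. It is tight for every fixed list of values, costs and relative sizes. A $1-\epsilon$ fraction of it can be obtained deterministically with nearly linearly many evaluations, and a randomized algorithm extends the result to matroids.
\end{abstract}

\section{Introduction}

Selection tasks such as seeding a social network or hiring a team have a benefit with diminishing returns and a price for each chosen element. Nikolakaki, Ene and Terzi~\cite{NET} model them as the maximization of
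\[
g(Q)=f(Q)-c(Q)\qquad\text{subject to }|Q|\le k.
\]
Their main theorem states that cost-scaled greedy ({\tt CSG}), which runs greedy on $f-2c$, achieves $g(Q)\ge\frac12f(\opt)-c(\opt)$.

The coefficient $\frac12$ can be raised to $1-1/e$~\cite{SVW,Fel,HFWK}, and no further. This does not settle how much profit can be guaranteed. A bound based on a single feasible set ignores unused budget, ignores good elements that do not fit in that set, and averages elements with very different profit margins. We ask for the best bound that uses all sets at once.

\spara{Conceptual contributions:} We define a benchmark $B_k$, the largest expected profit of a Poisson lottery over sets whose expected total size is at most $k$ (Section~\ref{sec:def}). We show that $B_k$ is attainable, and that subexponentially many evaluations cannot secure any better guarantee in terms of the values, costs and sizes of the comparison sets (Theorem~\ref{thm:lower}). On some instances $B_k\ge k/2$, while {\tt CSG}, plain greedy, distorted greedy and return-on-investment greedy all earn at most $3$.

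\spara{Algorithmic contributions:} Our main result is a deterministic polynomial-time algorithm with
\[
f(Q)-c(Q)\ge B_k,
\]
with no error term (Theorem~\ref{thm:main}). A lazy version achieves $(1-\epsilon)B_k$ with $O(n\epsilon^{-4}\log^3(n/\epsilon))$ evaluations (Theorem~\ref{thm:fast}), compared with $O(nk)$ for {\tt CSG}. For matroids we obtain a $1-\epsilon$ fraction of the corresponding benchmark in expectation (Theorem~\ref{thm:matroid}). In both cases the loss is relative to the profit, which can be far smaller than $f(\opt)$.

\section{Related work}

This section reviews the known guarantees and identifies the ideas that we borrow.

\spara{Maximizing submodularity minus cost:} Sviridenko, Vondr\'ak and Ward~\cite{SVW} obtained $(1-1/e)f(\opt)-c(\opt)$ over a matroid, up to a small error. Feldman~\cite{Fel} introduced a time-dependent weight on $f$. His method gives, again up to a small error,
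\begin{equation}\label{eq:old}
(1-e^{-\beta})f(T)-\beta c(T)\qquad\text{for feasible $T$ and }\beta\in[0,1].
\end{equation}
The distorted greedy algorithm of Harshaw et al.~\cite{HFWK} attains the case $\beta=1$ deterministically under a cardinality constraint with $O(nk)$ evaluations, and it has a faster randomized variant. Deng et al.~\cite{Deng} showed that it attains all $\beta\in[0,1]$ simultaneously, with cost coefficient $\beta+1/k$. Buchbinder and Feldman~\cite[Appendix~A]{BF} treat matroids deterministically. Bodek and Feldman~\cite{BoF} proved that the coefficient $1-e^{-\beta}$ is optimal for each $\beta\ge0$. To our knowledge, \eqref{eq:old} is the strongest published guarantee for the constrained problem that involves no further parameter of $f$. Bounds involving curvature~\cite{SVW,CK} use different information and are incomparable to ours.

\spara{The unconstrained problem:} Return-on-investment (ROI) greedy picks elements by their ratio of marginal value to cost. Jin et al.~\cite{Jin} proved that it earns $f(\opt)-c(\opt)-c(\opt)\ln\frac{f(\opt)}{c(\opt)}$. Earlier, Feige et al.~\cite{PASS} analyzed this rule with a bound that accounts separately for elements with different margins. Their bound is the closest precursor of our benchmark. Without a budget, each cost scale can use as many elements as it needs. With a budget, the scales compete for elements, and the right division is unknown to the algorithm.

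\spara{Techniques:} Our potential is the distorted objective of~\cite{Fel,HFWK}. Keeping a pool of solutions is familiar from Pareto optimization~\cite{QYZ}, and lazy and approximate evaluations come from~\cite{Min,BV}. Poisson sampling appears in submodular optimization in~\cite{CCPV,DRY}. The lower bound superposes hidden-set instances in the style of~\cite{NW,MSV}. The matroid algorithm uses online gradient ascent~\cite{Zin}, following the idea of driving the stages of greedy by online learning~\cite{SG}.

\section{Problem definition}\label{sec:def}

Let $V$ have $n$ elements and let $1\le k\le n$. The function $f:2^V\to\mathbb{R}_{\ge0}$ is monotone and submodular, and is accessed through evaluations. The cost is $c(S)=\sum_{v\in S}c_v$ with $c_v\ge0$. For a set function $h$, write $h(v\mid S)=h(S\cup\{v\})-h(S)$. We assume $f(\emptyset)=0$. Otherwise one applies our results to $f-f(\emptyset)$, and each guarantee gains the term $f(\emptyset)$.

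\begin{problem}[{\sc $k$-Constrained}]
Maximize $g(Q)=f(Q)-c(Q)$ over sets with $|Q|\le k$.
\end{problem}
\begin{problem}[{\sc Matroid-Constrained}]
Maximize $g(Q)$ over the independent sets of a matroid $\mathcal M$ on $V$.
\end{problem}

\spara{Approximation guarantees:} A \emph{lottery} $\tau$ assigns a rate $\tau_T\ge0$ to each nonempty set $T\subseteq V$, feasible or not. Each $T$ is drawn an independent Poisson$(\tau_T)$ number of times. The lottery receives the largest $f$-value drawn, or zero if nothing is drawn, and it pays for every draw. Its expected profit is
\[
\val(\tau)=\int_0^\infty\Big(1-\exp\Big(-\sum_{T:\,f(T)>u}\tau_T\Big)\Big)\,du-\sum_T\tau_T\,c(T).
\]
With $P(\mathcal M)$ denoting the matroid polytope, our benchmarks are
\[
B_k=\max\Big\{\val(\tau):\sum_T\tau_T|T|\le k\Big\},\qquad
B_{\mathcal M}=\max\Big\{\val(\tau):\sum_T\tau_T\one_T\in P(\mathcal M)\Big\}.
\]
Lotteries supported on one set already give
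\begin{equation}\label{eq:single}
B_k\ge(1-e^{-\beta})f(T)-\beta c(T)\qquad\text{for all }T\ne\emptyset\text{ and }0\le\beta\le k/|T|.
\end{equation}
This contains \eqref{eq:old}, and therefore the bound of~\cite{NET}. It also contains the unconstrained bound of~\cite{Jin} whenever $k\ge|\opt|\ln\frac{f(\opt)}{c(\opt)}$. Likewise, $B_{\mathcal M}$ is at least \eqref{eq:old} for every independent $T$.

\spara{Problem instances:} Two examples show how large the improvement can be. Both use $\beta-\beta^2/2\le1-e^{-\beta}\le\beta-\beta^2/3$ for $\beta\in[0,1]$.

\emph{A gap of order $k$:} Let $k\ge3$ and let $f$ be the following weighted coverage function. There are $k^2$ regular elements, each covering its own item of weight $k$ at cost $k-1$. One blocker covers all these items at cost $k^3-2$. Finally, $k$ tiny elements each cover their own item of weight $1/k$ at cost $1/k^2$. Applying \eqref{eq:single} to the regular elements with $\beta=1/k$ gives $B_k\ge k/2$.

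In \eqref{eq:old}, a regular element contributes at most $\beta-\beta^2k/3\le 3/(4k)$, so by subadditivity that bound is at most $\frac34+2+1<4$. The greedy algorithms themselves do no better. {\tt CSG} and ROI greedy spend the budget on tiny elements. Plain greedy starts with the blocker and then takes only tiny elements. Distorted greedy weights $f$ by at most $1-1/k$ until its last step, so it takes tiny elements and then the blocker. Each earns at most $3$. A gap of order $k$ is the largest possible for any algorithm that considers singletons.

\emph{Several sets are needed:} For $j=1,\dots,m$, take $2^j$ elements of additive value $2^j$ and cost $2^j-1$, and let $k\ge m$. In \eqref{eq:single}, an element of class $j$ contributes at most $\beta-\beta^22^j/3$ when $\beta\le1$, and its contribution decreases for $\beta\ge1$. So \eqref{eq:single} is at most $\max_{0<\beta\le1}\beta\sum_{2^j<3/\beta}2^j\le6$. Now consider the lottery on the unions of classes $1,\dots,j$ that gives class $j$ total rate $2^{-j}$. Its expected size is $m$. Its sets are nested, so its value is $\sum_j2^j\big((1-e^{-2^{-j}})2^j-2^{-j}(2^j-1)\big)\ge m/2$. Thus $B_k$ can exceed even \eqref{eq:single} by a factor $\Omega(\log n)$.

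\section{The {\tt Multi-Scale Greedy} Algorithm}

For $t\ge0$ define the scaled objective
\[
g_t(S)=e^{-t}f(S)-c(S).
\]
Thus $g_0=g$, and {\tt CSG} is greedy on $g_{\ln2}$. Algorithm~\ref{alg:main} keeps one solution for each $t$ in a grid. In every round it extends all the solutions in all possible ways, and each scale keeps the candidate that it values most. A solution can therefore pass from one scale to another as it grows.

The grid $\Gamma$ consists of the multiples of $\ln(1+\frac1{3n^2})$, from $0$ up to the first one that is at least $k$. The weights $e^{-t}$ for $t\in\Gamma$ are rational.

\begin{algorithm}[ht]
\textbf{Input:} Ground set $V$, functions $f$ and $c$, cardinality $k$.\\
\textbf{Output:} Solution $Q$.
\begin{algorithmic}[1]
\STATE $Q_0(t)\gets\emptyset$ for all $t\in\Gamma$
\FOR{$i=1,\dots,k$}
\STATE $\mathcal C\gets\{Q_{i-1}(t):t\in\Gamma\}\cup\{Q_{i-1}(t)\cup\{v\}:t\in\Gamma,\ v\in V\}$
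\STATE $Q_i(t)\gets\arg\max_{S\in\mathcal C}g_t(S)$ for all $t\in\Gamma$
\ENDFOR
\RETURN $Q_k(0)$
\end{algorithmic}
\caption{The {\tt MSG} algorithm for {\sc $k$-Constrained}.}\label{alg:main}
\end{algorithm}

Appendix~\ref{app:main} proves our main theorem.

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} is deterministic, runs in polynomial time, and outputs a set $Q$ with $|Q|\le k$ and $f(Q)-c(Q)\ge B_k$.
\end{thm}

\spara{Extension to matroid constraints:} In a matroid the remaining budget is not a single number, so a different algorithm is needed. It is given in Appendix~\ref{app:matroid}.

\begin{thm}\label{thm:matroid}
For $0<\epsilon\le1/5$, a randomized algorithm running in time polynomial in $n$ and $1/\epsilon$ outputs an independent set $Q$ with $\E[f(Q)-c(Q)]\ge(1-4\epsilon)B_{\mathcal M}$.
\end{thm}

\spara{Running time and speedups:} Since $|\Gamma|=O(kn^2)$, Algorithm~\ref{alg:main} makes $O(k^2n^3)$ evaluations. The next section reduces this to nearly linear, at a small multiplicative loss.

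\section{The {\tt lazy} algorithm}\label{sec:fast}

The faster algorithm visits a few scales in decreasing order and keeps one solution for each of a few budgets. At each scale it continues every stored solution with a lazy run of cost-scaled greedy.

Fix $0<\epsilon\le1/5$ and let $\pi=\max_vg(\{v\})$. If $\pi\le0$ we return $\emptyset$. Otherwise put
\[
t_j=\frac{\epsilon}{n}(1+\epsilon)^j,\qquad J=\min\{j\ge1:t_{j+1}\ge k\},\qquad K=\lceil2J/\epsilon\rceil.
\]
The \emph{budgets} are $0,k/K,2k/K,\dots,k$. They need not be integers.

A \emph{state} $\sigma$ consists of a set $S$, a key $\kappa_v$ for each $v\in V$, a number $d\ge0$, and possibly a distinguished element called the \emph{leader}. The initial state has $S=\emptyset$, $\kappa_v=f(\{v\})$, $d=0$ and no leader. An element $v\notin S$ is \emph{live} if $\kappa_v-c_v>\epsilon\pi/k$. A state is \emph{refreshed at $t$} as follows.
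\begin{enumerate}
\item Take a live $v$ maximizing $e^{-t}\kappa_v-c_v$. If there is none, or the maximum is not positive, stop with $d=0$ and no leader.
\item If $f(v\mid S)-c_v\ge(1-\epsilon)(\kappa_v-c_v)$, stop with leader $v$ and $d=e^{-t}\kappa_v-c_v$. Otherwise set $\kappa_v\gets f(v\mid S)$ and go back to step 1.
\end{enumerate}
Write $\kappa(S)=\sum_{v\in S}\kappa_v$ and $\{q\}=q-\lfloor q\rfloor$. States are compared by the score
\[
\Psi_j(\sigma,q)=e^{-t_j}\kappa(S)-c(S)+\{q\}\,d.
\]
The last term gives credit for the fractional part of the budget, which cannot be spent yet.

\begin{algorithm}[ht]
\textbf{Input:} Ground set $V$, functions $f$ and $c$, cardinality $k$, accuracy $\epsilon$.\\
\textbf{Output:} Solution $Q$.
\begin{algorithmic}[1]
\STATE store the initial state at budget $0$
\FOR{$j=J,\dots,1$}
\FOR{each budget $q$ that stores a state $\sigma$}
\STATE $\sigma_0\gets$ a copy of $\sigma$, refreshed at $t_j$
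\FOR{$l=1,\dots,k-\lfloor q\rfloor$}
\STATE $\sigma_l\gets$ a copy of $\sigma_{l-1}$ with its leader (if any) added to $S$, then refreshed at $t_j$
\ENDFOR
\STATE offer $\sigma_{\lfloor q'\rfloor-\lfloor q\rfloor}$ to each budget $q'\ge q$
\ENDFOR
\STATE at each budget $q'$, store only the offer that maximizes $\Psi_{j-1}(\cdot,q')$
\ENDFOR
\RETURN the better, under $g$, of the set stored at budget $k$ and the best singleton
\end{algorithmic}
\caption{The {\tt Lazy-MSG} algorithm.}\label{alg:fast}
\end{algorithm}

The proof of the following guarantee is in Appendix~\ref{app:fast}.

\begin{thm}\label{thm:fast}
Algorithm~\ref{alg:fast} is deterministic, makes $O(n\epsilon^{-4}\log^3(n/\epsilon))$ evaluations, and outputs a set $Q$ with $|Q|\le k$ and $f(Q)-c(Q)\ge(1-5\epsilon)B_k$.
\end{thm}

\section{The lower bound}

A \emph{profile} is a finite list of triples $(\phi_i,\gamma_i,\theta_i)_{i=1}^m$, where $\phi_i>0$, $\gamma_i\ge0$, and $\theta_i>0$ is rational. An instance \emph{contains} the profile if it has sets $T_i$ with $f(T_i)=\phi_i$, $c(T_i)=\gamma_i$ and $|T_i|=\theta_ik$. On every such instance, Theorem~\ref{thm:main} guarantees a profit of at least
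\[
b=\max\Big\{\int_0^\infty\Big(1-\exp\Big(-\sum_{i:\,\phi_i>u}\tau_i\Big)\Big)du-\sum_i\tau_i\gamma_i\ :\ \tau\ge0,\ \sum_i\tau_i\theta_i\le1\Big\}.
\]
Appendix~\ref{app:lower} shows that this is optimal for every profile, even for algorithms that know the profile.

\begin{thm}\label{thm:lower}
For every profile and every $\epsilon>0$ there is $\delta>0$ with the following property. For all sufficiently large $k$ such that each $\theta_ik$ is an integer, there is a distribution over instances with $n=O(k)$, all containing the profile, on which every randomized algorithm making at most $e^{\delta k}$ evaluations has $\E[f(Q)-c(Q)]\le b+\epsilon$.
\end{thm}

\section{Conclusions}

Running cost-scaled greedy at many scales, and letting the scales exchange solutions, raises the guarantee of~\cite{NET} to $B_k$. The worst-case coefficient of $f(\opt)$ remains $1-1/e$, as it must. The gain is a bound that is never weaker than \eqref{eq:old}, is sometimes stronger by a factor of order $k$, and is tight for every profile. The lower bound does not cover guarantees that use other information, such as how the comparison sets overlap. We also leave open a deterministic version of Theorem~\ref{thm:matroid} and an experimental evaluation.

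\appendix

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:main}

We first rewrite a lottery as a \emph{schedule}. Starting at time $0$, lay out its sets in non-increasing order of $f$, with $T$ occupying a half-open interval of length $\tau_T$. Let $T_t$ be the set at time $t$, with $T_t=\emptyset$ after the last interval.

\begin{lem}\label{lem:schedule}
We have $\val(\tau)=\int_0^\infty g_t(T_t)\,dt$ and $\sum_T\tau_T\one_T=\int_0^\infty\one_{T_t}\,dt$. If $\sum_T\tau_T|T|\le k$, then $T_t=\emptyset$ for $t\ge k$.
\end{lem}
\begin{proof}
For $u\ge0$, the times with $f(T_t)>u$ form an initial interval of length $\ell(u)=\sum_{f(T)>u}\tau_T$. Hence
\[
\int_0^\infty e^{-t}f(T_t)\,dt=\int_0^\infty\int_0^{\ell(u)}e^{-t}\,dt\,du=\int_0^\infty(1-e^{-\ell(u)})\,du.
\]
The identities for costs and indicator vectors hold by construction. The last claim follows from $\sum_T\tau_T\le\sum_T\tau_T|T|$.
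\end{proof}

\begin{lem}\label{lem:marginal}
Suppose that $d\ge0$ and $g_t(v\mid S)\le d$ for all $v\notin S$. Then, for every set $T$ and every $s\ge t$,
\[
g_s(T)\le e^{-s}f(S)+e^{t-s}|T|\,d.
\]
\end{lem}
\begin{proof}
Monotonicity, submodularity and $c\ge0$ give $g_s(T)\le e^{-s}f(S)+\sum_{v\in T\setminus S}(e^{-s}f(v\mid S)-c_v)$. Since $c_v\ge e^{t-s}c_v$, each summand is at most $e^{t-s}g_t(v\mid S)\le e^{t-s}d$.
\end{proof}

Fix the schedule of a lottery attaining $B_k$, and define its remaining size and remaining profit by
\[
\mu(t)=\int_t^\infty|T_s|\,ds,\qquad R(t)=\int_t^\infty g_s(T_s)\,ds.
\]
Because of the factor $e^{t-s}$ in Lemma~\ref{lem:marginal}, one greedy step pays for slightly more than one unit of size. The next lemma uses this surplus to reach a grid point without any loss.

\begin{lem}\label{lem:grid}
Let $t\in\Gamma$ and $i\ge1$ satisfy $\mu(t)\le i$. There is $t'\in\Gamma$ with $t'\ge t$, $\mu(t')\le i-1$ and $\int_t^{t'}e^{t-s}|T_s|\,ds\le1$.
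\end{lem}
\begin{proof}
If $\mu(t)\le1$, take $t'=\max\Gamma$, for which $\mu(t')=0$. Otherwise let $q(s)=\mu(t)-\mu(s)$, choose $t^*\le k$ with $q(t^*)=1$, and round $t^*$ up to a grid point $t'$. Then $\mu(t')\le i-1$. Since $q(s)\le n(s-t)$ for $s\ge t$, and $q'(s)=|T_s|$ at all but finitely many points,
\[
\int_t^{t^*}e^{t-s}|T_s|\,ds\le\int_t^{t^*}e^{-q(s)/n}q'(s)\,ds=n(1-e^{-1/n})\le1-\frac1{3n}.
\]
The interval $[t^*,t']$ has length at most $1/(3n^2)$, so it contributes at most $1/(3n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round adds at most one element, so $|Q_i(t)|\le i$. We prove by induction on $i$ that
\[
g_t(Q_i(t))\ge R(t)\qquad\text{for all $t\in\Gamma$ with }\mu(t)\le i.
\]
For $i=0$ both sides vanish. For $i\ge1$, take $t'$ from Lemma~\ref{lem:grid}, and put $S=Q_{i-1}(t')$ and $d=\max\{0,\max_{v\notin S}g_t(v\mid S)\}$. The set $S$ and all its one-element extensions are candidates in round $i$. Therefore
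\begin{align*}
g_t(Q_i(t))&\ge g_t(S)+d=g_{t'}(S)+\int_t^{t'}e^{-s}f(S)\,ds+d\\
&\ge R(t')+\int_t^{t'}\big(e^{-s}f(S)+e^{t-s}|T_s|\,d\big)\,ds\\
&\ge R(t')+\int_t^{t'}g_s(T_s)\,ds=R(t).
\end{align*}
The second line uses the induction hypothesis and Lemma~\ref{lem:grid}, and the third uses Lemma~\ref{lem:marginal}. Since $\mu(0)\le k$ and $R(0)=B_k$, the case $i=k$, $t=0$ is the theorem.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:fast}}\label{app:fast}

Subadditivity gives $g_t(T)\le g(T)\le|T|\pi$. If $\pi\le0$, then $B_k=0$ by Lemma~\ref{lem:schedule} and there is nothing to prove. So assume $\pi>0$, and fix the schedule of an optimal lottery. Since $t_1\le2\epsilon/n$ and $t_{J+1}\ge k$,
\begin{equation}\label{eq:trunc}
\int_{t_1}^{t_{J+1}}g_s(T_s)\,ds\ge B_k-t_1n\pi\ge B_k-2\epsilon\pi.
\end{equation}

\spara{Invariants.} By submodularity, $\kappa_v\ge f(v\mid S)$ always holds for $v\notin S$, and keys never increase. An element enters $S$ only after passing the test in step 2, and its key never changes afterwards. Summing over the insertions gives
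\begin{equation}\label{eq:inv}
\kappa(S)\ge f(S),\qquad g(S)\ge(1-\epsilon)\big(\kappa(S)-c(S)\big).
\end{equation}
After a refresh at $t$, a live element has $g_t(v\mid S)\le e^{-t}\kappa_v-c_v\le d$. Any other $v\notin S$ has $g_t(v\mid S)\le\kappa_v-c_v\le\epsilon\pi/k$. Hence
\begin{equation}\label{eq:refresh}
g_t(v\mid S)\le d+\epsilon\pi/k\qquad\text{for all }v\notin S.
\end{equation}
Finally, a state offered to budget $q$ has $|S|\le\lfloor q\rfloor$, by induction on the phases. So the output is feasible.

\spara{The gain in one phase.} Let $\mu_j=\int_{t_j}^{t_{j+1}}|T_s|\,ds$.

\begin{lem}\label{lem:phase}
Suppose that in phase $j$ the state $\sigma$ at budget $q$ produces the offer $\sigma'$ to a budget $q'\ge q+\mu_j/(1+\epsilon)$. Then
\[
(1+\epsilon)\big(\Psi_{j-1}(\sigma',q')-\Psi_j(\sigma,q)\big)\ge\int_{t_j}^{t_{j+1}}g_s(T_s)\,ds-\frac{\epsilon\pi\mu_j}{k}.
\]
\end{lem}
\begin{proof}
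Let $L=\lfloor q'\rfloor-\lfloor q\rfloor$, so that $\sigma'=\sigma_L$. Let $S'$ and $\kappa'$ be its set and keys. Let $d$ and $d_l$ be the numbers stored in $\sigma$ and $\sigma_l$.

We have $d_0\ge d$. This is clear if $\sigma$ has no leader. Otherwise its leader still passes the test in step 2, because neither its key nor the set has changed. It therefore keeps its key and stays live during the refresh at $t_j$, and its priority has not decreased because $t_j<t_{j+1}$. We also have $d_0\ge d_1\ge\dots\ge d_L$, since within a phase $t_j$ is fixed, keys only decrease, and the live set only shrinks.

Passing from $\sigma_l$ to $\sigma_{l+1}$ raises $e^{-t_j}\kappa(S)-c(S)$ by exactly $d_l$. Thus
\begin{align*}
\Psi_{j-1}(\sigma',q')-\Psi_j(\sigma,q)
&\ge(e^{-t_{j-1}}-e^{-t_j})\kappa'(S')+\sum_{l<L}d_l+\{q'\}d_L-\{q\}d_0\\
&\ge(t_j-t_{j-1})e^{-t_j}f(S')+(q'-q)d_L.
\end{align*}
The second line uses \eqref{eq:inv}, and the fact that the total coefficients of $d_0,\dots,d_L$ in the first line are non-negative and sum to $q'-q$. On the other hand, \eqref{eq:refresh} and Lemma~\ref{lem:marginal} give
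\[
\int_{t_j}^{t_{j+1}}g_s(T_s)\,ds\le(t_{j+1}-t_j)e^{-t_j}f(S')+\mu_j(d_L+\epsilon\pi/k).
\]
The lemma follows from $t_{j+1}-t_j=(1+\epsilon)(t_j-t_{j-1})$ and $\mu_j\le(1+\epsilon)(q'-q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Round each $\mu_j/(1+\epsilon)$ up to a multiple of $k/K$. The rounded numbers sum to at most $k/(1+\epsilon)+\epsilon k/2\le k$. So there are budgets $0=q_J\le\dots\le q_0=k$ with $q_{j-1}-q_j\ge\mu_j/(1+\epsilon)$.

In phase $j$, apply Lemma~\ref{lem:phase} to the state stored at $q_j$ and its offer to $q_{j-1}$. The state kept at $q_{j-1}$ scores at least as much as this offer. The initial score is zero, so summing over $j$ and using \eqref{eq:trunc} shows that the final state $\sigma$ at budget $k$ has
\[
(1+\epsilon)\Psi_0(\sigma,k)\ge B_k-3\epsilon\pi.
\]
Since $k$ is an integer, $\Psi_0(\sigma,k)\le\kappa(S)-c(S)$. If $\pi\ge B_k$, the best singleton suffices. Otherwise \eqref{eq:inv} gives
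\[
g(S)\ge\frac{1-\epsilon}{1+\epsilon}(1-3\epsilon)B_k\ge(1-5\epsilon)B_k.
\]

It remains to count evaluations. A failed test replaces $\kappa_v-c_v$ by less than $1-\epsilon$ times its value. For a live element this quantity lies in $(\epsilon\pi/k,\pi]$. Hence one run $\sigma_0,\sigma_1,\dots$ has $O(n\epsilon^{-1}\log(k/\epsilon))$ failed tests, and it has at most $k+1$ successful ones. There are at most $J(K+1)=O(\epsilon^{-3}\log^2(n/\epsilon))$ runs.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\spara{The instances.} Put $\phi=\max_i\phi_i$, $\eta=\min\{1/2,\epsilon/(2\phi)\}$, $L=\lceil2\ln(1/\eta)/\eta\rceil$ and $r_i=\theta_ik$. The ground set is a disjoint union of blocks $V_i$ of size $Lr_i$. Each element of $V_i$ costs $\gamma_i/r_i$, and $T_i$ is a uniformly random $r_i$-element subset of $V_i$. For a set $S$ and a level $u\in[0,\phi)$, let
\[
x_i(S)=\frac{|S\cap V_i|}{r_i},\qquad y_i(S)=\frac{|S\cap T_i|}{r_i},\qquad
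X_u=\sum_{i:\,\phi_i>u}x_i,\qquad Y_u=\sum_{i:\,\phi_i>u}y_i.
\]
Define $\chi(y)=e^{-y}$ for $y\le\eta$, and $\chi(y)=e^{-\eta}\max\{0,1+\eta-y\}$ for $y>\eta$. This function is convex, non-increasing and non-negative, with $\chi(y)\le e^{-y}$ and $\chi(1)\le\eta$. Set
\[
h_u(S)=\min\big\{1-\eta,\ 1-e^{-(X_u(S)-Y_u(S))}\chi(Y_u(S))\big\},\qquad
f(S)=\frac1{1-\eta}\int_0^\phi h_u(S)\,du.
\]

Both $X_u-Y_u$ and $Y_u$ are non-negative linear set functions. So $p=e^{-(X_u-Y_u)}$ and $p'=\chi(Y_u)$ are non-negative, non-increasing and supermodular. Their product has the same properties, since its marginal
\[
p(v\mid S)\,p'(S\cup\{v\})+p(S)\,p'(v\mid S)
\]
is a sum of two non-positive terms whose absolute values do not increase with $S$. Truncation at a constant preserves monotone submodularity. Hence each $h_u$ is monotone and submodular, and so is $f$. Also $f(\emptyset)=0$ and $f\le\phi$.

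We have $h_u(T_i)=1-\eta$ for $u<\phi_i$, and $h_u(T_i)=0$ otherwise. Thus $f(T_i)=\phi_i$, and the instance contains the profile.

\spara{Hiding the sets.} Call $S$ \emph{balanced} if $y_i(S)\le x_i(S)/L+\eta/(2m)$ for all $i$. For fixed $S$, the variable $y_i(S)$ is the mean of $r_i$ samples without replacement from a $0/1$ population of mean $x_i(S)/L$. By Hoeffding's inequality, $S$ is unbalanced with probability at most $me^{-2\delta k}$, where $\delta=\eta^2\min_i\theta_i/(4m^2)$.

Every balanced $S$ satisfies
\[
h_u(S)=\min\{1-\eta,\ 1-e^{-X_u(S)}\}.
\]
Indeed, if $X_u(S)\le\ln(1/\eta)$, then $Y_u(S)\le\eta$ and $\chi(Y_u(S))=e^{-Y_u(S)}$. Otherwise both sides equal $1-\eta$, because $\chi(y)\le e^{-y}$. So on balanced sets $f$ agrees with a function $\bar f$ that does not depend on the sets $T_i$.

\spara{Bounding the profit.} Fix the random bits of the algorithm and run it on $\bar f$. Its queries and its output $Q$ are at most $e^{\delta k}+1$ fixed sets. With probability $1-o(1)$ all of them are balanced, and then the run on $f$ is identical.

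In that case put $\tau_i=x_i(Q)$. Then $\sum_i\tau_i\theta_i=|Q|/k\le1$ and $c(Q)=\sum_i\tau_i\gamma_i$. Since $h_u/(1-\eta)\le h_u+\eta$,
\[
g(Q)\le\int_0^\phi\big(1-e^{-X_u(Q)}\big)\,du-\sum_i\tau_i\gamma_i+\eta\phi\le b+\epsilon/2.
\]
In the remaining case $g(Q)\le\phi$. As $b\ge0$, we get $\E[g(Q)]\le b+\epsilon$ for large $k$. \qed

\section{Algorithm for the Matroid-constrained Problem}\label{app:matroid}

Remove the loops of $\mathcal M$ and let $k$ be its rank. Define $\pi$, $t_j$ and $J$ as in Section~\ref{sec:fast}, and put $\Delta_j=t_j-t_{j-1}$. As before, we may assume $\pi>0$. Record the best singleton, and then discard every $v$ with $e^{-t_0}f(\{v\})\le c_v$. Each remaining element satisfies $(1-e^{-t_0})f(\{v\})<\pi$, and therefore
\[
c_v\le f(\{v\})\le M:=2n\pi/\epsilon.
\]
All vectors below are indexed by the remaining elements.

For $z\ge0$, let $D(z)$ contain each $v$ independently with probability $1-e^{-z_v}$, and let $F(z)=\E[f(D(z))]$. Then $\partial_vF(z)=\E[f(v\mid D(z))]$, so monotonicity and submodularity give
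\begin{equation}\label{eq:tangent}
F(z)+\one_T\cdot\nabla F(z)\ge f(T).
\end{equation}

The algorithm searches over fractional schedules, which form the polytope
\[
\mathcal X=\Big\{X=(x^1,\dots,x^J):x^j\ge0,\ \sum_jx^j\in P(\mathcal M)\Big\}.
\]
Given $X$, let $y_t=x^j/\Delta_j$ on $[t_{j-1},t_j)$ and $y_t=0$ outside $[t_0,t_J)$. Put $z_t=\int_t^\infty y_s\,ds$, so that $z_0=\sum_jx^j$. Define $w(X)=(w^1,\dots,w^J)$ by
\[
w^j=\frac1{\Delta_j}\int_{t_{j-1}}^{t_j}e^{-t}\nabla F(z_t)\,dt-c.
\]
Sampling a uniform time $t$ in each interval, and then a set $D(z_t)$, gives an unbiased estimate of $w(X)$ with entries in $[-M,M]$.

\spara{The algorithm.} Let $N=\lceil4n^4J/\epsilon^4\rceil$, $\eta=1/(M\sqrt{JN})$ and $X_1=0$. For $i=1,\dots,N$, draw an estimate $\hat w_i$ of $w(X_i)$, and let $X_{i+1}$ be the Euclidean projection of $X_i+\eta\hat w_i$ onto $\mathcal X$. Choose $X$ uniformly from $X_1,\dots,X_N$, and round the vector $p_v=1-e^{-(z_0)_v}$ to an independent set $Q'$. Output the better of $Q'$ and the recorded singleton.

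The rounding uses the following result~\cite{CCPV,CVZ}. Given $p\in P(\mathcal M)$, one can sample in polynomial time an independent set with marginals $p$ whose expected value under any submodular function is at least that of a set sampled independently with marginals $p$. Here $p\le z_0\in P(\mathcal M)$, so
\begin{equation}\label{eq:round}
\E[g(Q')\mid X]\ge F(z_0)-c\cdot z_0.
\end{equation}

\spara{Running time.} Each iteration makes $O(nJ)$ evaluations. Each projection is a convex quadratic program over a polytope with a polynomial-time separation oracle, and so takes polynomial time~\cite{GLS}.

\subsection{Proof of Theorem~\ref{thm:matroid}}

Take the schedule of a lottery attaining $B_{\mathcal M}$. It satisfies \eqref{eq:trunc} with $B_{\mathcal M}$ in place of $B_k$. Delete the discarded elements from each $T_s$. By submodularity this does not decrease $g_s(T_s)$ for $s\ge t_0$, so \eqref{eq:trunc} still holds. Define
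\[
x^{*j}=\frac1{1+\epsilon}\int_{t_j}^{t_{j+1}}\one_{T_s}\,ds.
\]
Then $X^*=(x^{*1},\dots,x^{*J})$ lies in $\mathcal X$. Its entries lie in $[0,1]$ and sum to at most $n$, so $\|X^*\|^2\le n$.

\spara{Comparing a schedule with $X^*$.} For $X\in\mathcal X$ let $A=\int_0^\infty e^{-t}F(z_t)\,dt$. The derivative of $e^{-t}F(z_t)$ is $-e^{-t}(F(z_t)+y_t\cdot\nabla F(z_t))$. Integrating it over $[0,\infty)$ gives
\begin{equation}\label{eq:identity}
F(z_0)-c\cdot z_0=A+\langle w(X),X\rangle.
\end{equation}
For $t\in[t_{j-1},t_j]$ and $s\in[t_j,t_{j+1}]$, inequality \eqref{eq:tangent} gives
\[
e^{-t}F(z_t)+\one_{T_s}\cdot\big(e^{-t}\nabla F(z_t)-c\big)\ge g_t(T_s)\ge g_s(T_s).
\]
Average over $t$, integrate over $s$, whose interval has length $(1+\epsilon)\Delta_j$, and sum over $j$. Since $F\ge0$, we obtain $(1+\epsilon)(A+\langle w(X),X^*\rangle)\ge B_{\mathcal M}-2\epsilon\pi$. With \eqref{eq:identity}, this yields
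\begin{equation}\label{eq:gap}
F(z_0)-c\cdot z_0\ge\frac{B_{\mathcal M}-2\epsilon\pi}{1+\epsilon}-\langle w(X),X^*-X\rangle.
\end{equation}

\spara{Bounding the last term.} This is the argument of~\cite{Zin}. Projection does not increase the distance to $X^*$, and $\|\hat w_i\|^2\le nJM^2$. Hence
\[
2\eta\langle\hat w_i,X^*-X_i\rangle\le\|X_i-X^*\|^2-\|X_{i+1}-X^*\|^2+\eta^2nJM^2.
\]
Sum over $i$ and use $\E[\hat w_i\mid X_i]=w(X_i)$. For the random iterate $X$ this gives
\[
\E\langle w(X),X^*-X\rangle\le\frac{n}{2\eta N}+\frac{\eta nJM^2}2=nM\sqrt{J/N}\le\epsilon\pi.
\]
If $\pi\ge B_{\mathcal M}$, the recorded singleton suffices. Otherwise \eqref{eq:round} and \eqref{eq:gap} give
\[
\E[g(Q')]\ge\Big(\frac{1-2\epsilon}{1+\epsilon}-\epsilon\Big)B_{\mathcal M}\ge(1-4\epsilon)B_{\mathcal M},
\]
which proves the theorem. \qed

\end{document}
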